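# Beyond Geometric Mixing: Minimax Robust Change Point Recovery for Dependent Human–LLM Detector Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Authorship boundaries must be recovered from detector scores that are heavy-tailed, unequally reliable, and serially dependent. Under geometric mixing, the recovery theorem of Tian et al. (2026) pays a factor $\log^5N$ in both signal strength and localization error, and it covers only small jumps. We determine the minimax order of both quantities, jointly in jump size, confidence level, and number of changes. The result holds for every mixing profile satisfying a halving condition, which admits geometric decay and every polynomial rate, summable or not. One explicit rate function governs both counting and localization. For summable profiles, dependence adds a term that does not involve the jump. In the geometric case, locating $K$ jumps of size $\kappa\le1$ with probability $1-\delta$ costs $x/\kappa^2+x\log(ex)$, where $x=\log(eK/\delta)$. A procedure based on medians of block Huber fits attains these rates without moment assumptions or knowledge of jumps and spacings, and its localization step adapts to the unknown profile. The matching lower bounds hold under $\beta$-mixing.

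## 1 Introduction

A document shared between a person and a language model has to be divided into passages of common origin. Scoring its $N$ text units produces a sequence whose change points are the authorship boundaries. WCP weights the scores by reliability (Li et al., 2026), and RWCP adds a Huber loss and allows dependence (Tian et al., 2026).

The main theorem for RWCP, their Theorem 3.11, assumes $\kappa_{\min}^2\Delta_w\gtrsim\Lambda_N$. Here $\kappa_{\min}$ is the smallest jump, $\Delta_w$ is the smallest segment mass, and $\Lambda_N\asymp q_N^2\log(N/\delta)$ contains a dependence parameter $q_N$. The theorem recovers the number of changes and locates a jump of size $\kappa_j$ within weighted distance $O(\Lambda_N/\kappa_j^2)$. Geometric mixing is handled with $q_N\asymp\log^2N$. Jumps must be small, tuning uses jump and spacing bounds, and the accompanying lower bound concerns independent Gaussian scores. The true cost of dependence is left open.

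Dependence allows the noise to be displaced along a whole run of scores. A run of $g$ extreme scores can move a Huber fit on $n$ scores by order $g/n$, which is harmless only when $n\gtrsim g/\kappa$. A median of block fits only requires the run to touch a minority of the blocks, whatever the jump. This suggests that the cost of rare runs can be separated from the cost of resolving a small jump.

We prove this separation and compute both costs. Median-of-Huber change point detection (MHCP) recovers the count under a separate signal condition for each change. Its localization error is free of $N$, and jumps may be arbitrarily large. Lower bounds match both the signal condition and the error for every admissible profile. Under the Bernstein condition used for RWCP, the same argument reduces the error to order $\log(eK/\delta)(\kappa_j^{-2}+q_N\kappa_j^{-1})$.

Block medians for mixing data appear in Lerasle and Oliveira (2011), Cantor-type deletion in Merlevède et al. (2009), and bottom-up aggregation of local tests in Pilliat et al. (2023). Our technical steps are a window bound that is sharp for each profile, a bisection that needs no knowledge of the profile, and two noise constructions that attain the bound. Appendix A discusses related work and Appendix B contains the proofs.

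## 2 Median-of-Huber Segmentation

We first describe the rate function and a location estimate for one window. The procedure then uses these estimates twice, to count the changes and to locate them.

### 2.1 Robust locations, dependence profiles, and window fits

The boundaries are $0=\tau_0<\dots<\tau_{K+1}=N$. Segment $j$ consists of the indices $\tau_{j-1}<i\le\tau_j$ and has location $\theta_j$. Score $Y_i$ carries a known deterministic weight $w_i\in(0,1]$. Any other upper cap reduces to this one by rescaling scores and weights. Put
$$W(t)=\sum_{i\le t}w_i,\qquad W=W(N),\qquad T_j=W(\tau_j),\qquad d_w(s,t)=|W(s)-W(t)|.$$
For $1\le j\le K$, let
$$\kappa_j=|\theta_{j+1}-\theta_j|>0,\qquad \bar\kappa_j=\min(\kappa_j,1),\qquad \Delta_j=\min(T_j-T_{j-1},\,T_{j+1}-T_j).$$
With cutoff $c>0$ and $\psi_c(u)=\max\{-c,\min(u,c)\}$, the Huber score of observation $i$ at level $\vartheta$ is
$$\Psi_i(\vartheta)=\sqrt{w_i}\,\psi_c\{\sqrt{w_i}(Y_i-\vartheta)\}.$$
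The Huber fit $\widehat\theta_B$ of a nonempty index set $B$ is the smallest root of the continuous nonincreasing function $\sum_{i\in B}\Psi_i$.

**Definition 2.1 (Profile and rate function).** A *profile* is a nonincreasing map $\alpha:\{0,1,\dots\}\to[0,1]$ with $\alpha(0)=1$ such that, for some integer $L\ge2$,
$$\alpha(Lk)\le\alpha(k)/2\qquad(k\ge1).$$
For $h\in(0,1]$ and $x>0$, define
$$v(h)=\sum_{k:\,\alpha(k)\ge h}\alpha(k),\qquad H(x)=\sum_{k:\,\alpha(k)>e^{-x}}\frac1{\log\{e/\alpha(k)\}},$$
$$R_\alpha(h,x)=x\left\{\frac{v(h)}{h^2}+H(x)\right\}.\tag{1}$$

We write $R$ when the profile is clear. It will turn out to be the mass needed to resolve a shift $h$ with error probability $e^{-x}$.

A *window* is an interval $I=(u,u+n]\subset(0,W]$, and it contains the observations with $W(i)\in I$. For $x\ge1$, let $M$ be the power of two in $((x+72)/2,\,x+72]$ and put $m(x)=192M$. When $n\ge2m(x)$, cut $I$ into $2m(x)$ equal subwindows. The odd-numbered ones are *blocks* and the others are *spacers*. The *window fit* $\widehat\theta(I,x)$ is the lower median of the $m(x)$ block Huber fits.

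### 2.2 Weighted-coordinate screening and bisection

Scales $n\ge1$ are powers of two, and the *cells* at scale $n$ are the windows $I_{n,k}=(kn,(k+1)n]$. Fix $\delta\in(0,1)$ and let $C_*$ be the constant of Lemma 3.4.

**Calibration.** Put $z_n=\log\{8W/(n\delta)\}$. Let $n_0$ be the smallest scale $n\le W$ with $n\ge2C_*R(1,z_n)$. If there is none, report no change. For $n_0\le n\le W$, set
$$x_n=\min\{z_{n_0},\ z_n+\log(W/n)\}.$$
Let $h_n$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ with $n\ge C_*R(h,x_n)$. It exists because $1\le x_n\le z_{n_0}$. Write $\widehat\theta_{n,k}=\widehat\theta(I_{n,k},x_n)$.

**Screening.** The *footprint* of $(n,k)$ is the union of the five cells $I_{n,k-2},\dots,I_{n,k+2}$. The pair is an *alarm* if its footprint lies in $(0,W]$ and
$$|\widehat\theta_{n,k+1}-\widehat\theta_{n,k-1}|>10h_n.$$
Visit the alarms by increasing scale, and from left to right within a scale. Accept an alarm if its footprint is disjoint from those already accepted. Let $\widehat K$ be the number accepted.

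**Bisection.** If $\widehat K\ge1$, put $\widehat x=\log(e\widehat K/\delta)$ and treat each accepted $(n,k)$ as follows. Fix the reference values $\widehat\theta_\pm=\widehat\theta_{n,k\pm2}$, and call a cell $I$ *late* if $\widehat\theta(I,\widehat x)$ is closer to $\widehat\theta_+$ than to $\widehat\theta_-$. Start from the bracket $[u,u+4n]$ with $u=(k-1)n$. While $n\ge2m(\widehat x)$, repeat two steps.

1. If $(u+n,u+2n]$ is late, keep $u$. Otherwise increase $u$ by $n$ if $(u+2n,u+3n]$ is late, and by $2n$ if it is not.
2. Replace $n$ by $n/2$.

Report the first index $t$ with $W(t)>u$. The ordered outputs are $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$. Bisection uses neither $\alpha$ nor $C_*$.

## 3 Theoretical Guarantees

The upper bound has three steps. Window fits concentrate at the rate (1), screening assigns one footprint to each change, and bisection errors are summable over scales. We state these results first and the matching lower bounds afterwards.

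**Assumption 3.1 (Robust locations).** There is $a>0$ such that, for $i$ in segment $j$ and $0\le u\le1$,
$$\mathbb E\Psi_i(\theta_j+u)\le-aw_iu,\qquad \mathbb E\Psi_i(\theta_j-u)\ge aw_iu.$$

**Assumption 3.2 (Reliability).** The weights satisfy $0<w_{\min}\le w_i\le1$.

**Assumption 3.3 (Dependence).** For a profile $\alpha$ and all $t,k\ge1$,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\alpha(k)$$
whenever $A\in\sigma(Y_i:i\le t)$ and $B\in\sigma(Y_i:i\ge t+k)$.

Tian et al. assume that the excess Huber risk at $\theta_j+u$ is at least $m_0w_iu^2/2$ for $|u|\le r_0$. This risk is convex with derivative $-\mathbb E\Psi_i$, so their condition implies Assumption 3.1 with $a=m_0\min(r_0,1)/2$. We do not assume finite risks, a compact parameter set, their central-mass condition, small jumps, or stationarity. Unless stated otherwise, constants depend only on $(a,c,w_{\min},L)$.

**Lemma 3.4 (Window concentration).** Under Assumptions 3.1–3.3 there is a constant $C_*$ with the following property. Let $h\in(0,1]$, $x\ge1$, and $t\in\{0,1,\dots\}$. Let $I$ be a window of length at least $C_*^{1+t}R(h,x)$ whose observations have locations in $[\underline\theta,\overline\theta]$. Then its length is at least $4m(x)$, and
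$$\mathbb P\{\widehat\theta(I,x)\notin[\underline\theta-h,\overline\theta+h]\}\le e^{-x-t}.$$

**Theorem 3.5 (Count recovery and adaptive localization).** Under Assumptions 3.1–3.3, MHCP satisfies $\widehat K\le K$ with probability at least $1-\delta$. There are constants $C_{\rm snr},C_{\rm loc}$ such that, if
$$\Delta_j\ge C_{\rm snr}\,R_\alpha\!\left(\bar\kappa_j,\log\frac{eW}{\Delta_j\delta}\right)\qquad(1\le j\le K),\tag{2}$$
then with probability at least $1-\delta$ we have $\widehat K=K$ and
$$d_w(\widehat\tau_j,\tau_j)\le C_{\rm loc}\,R_\alpha\!\left(\bar\kappa_j,\log\frac{eK}\delta\right)\qquad(1\le j\le K).\tag{3}$$
Suppose the scores also satisfy Assumption 3.3 for a second profile $\alpha'$ that is not given to the procedure. Then the conclusion holds with $R_{\alpha'}$ in (3), with $C_{\rm loc}$ depending on the halving constant of $\alpha'$.

A pessimistic profile can therefore be used for screening without worsening the order of the localization error. Evaluating the two sums in (1) gives the following orders for $\kappa\le1$ and $x\ge1$.

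| Profile $\alpha(k)$, $k\ge1$ | Order of $R(\kappa,x)$ |
|---|---|
| Fixed-range dependence, or $e^{-k^\gamma}$ with $\gamma>1$ | $x\kappa^{-2}$ |
| Geometric | $x\kappa^{-2}+x\log(ex)$ |
| $e^{-k^\gamma}$, $0<\gamma<1$ | $x\kappa^{-2}+x^{1/\gamma}$ |
| $k^{-r}$, $r>1$ | $x\kappa^{-2}+e^{x/r}$ |
| $k^{-1}$ | $x\kappa^{-2}\log(e/\kappa)+e^{x}$ |
| $k^{-r}$, $0<r<1$ | $x\kappa^{-1-1/r}+e^{x/r}$ |

For example, take geometric mixing, fixed $\delta$, and jumps at most one. The spacing requirement falls from $\kappa_{\min}^{-2}\log^5N$ to at most order $\kappa_j^{-2}\log N+\log N\log\log N$. For bounded $K$, the error falls from $\kappa_j^{-2}\log^5N$ to $\kappa_j^{-2}$.

If jump and spacing bounds are supplied, as they are for RWCP, screening does not need a profile either.

**Corollary 3.6 (Unknown dependence).** Suppose positive numbers $\Delta\le\min_j\Delta_j$ and $\kappa\le\min_j\bar\kappa_j$ are given. Screen only at the scale $n\in(\Delta/16,\Delta/8]$, with $x_n=z_n$ and $h_n=\kappa/16$. Then $\widehat K=K$ and (3) hold with probability at least $1-\delta$, for every profile under which Assumptions 3.1–3.3 hold and $\Delta\ge C_{\rm snr}R_\alpha(\kappa,\log\{eW/(\Delta\delta)\})$.

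The argument also applies to the abstract dependence condition of Tian et al. (their Assumption 3.4), imposed on the Huber scores at each fixed level.

**Corollary 3.7 (Bernstein dependence).** Replace Assumption 3.3 by the requirement that, for some $q_N\ge1$, every index interval $A$, every $\vartheta$, and every $x\ge1$,
$$\mathbb P\left\{\Big|\sum_{i\in A}\{\Psi_i(\vartheta)-\mathbb E\Psi_i(\vartheta)\}\Big|>C_{\rm dep}\big(\sqrt{|A|x}+q_Nx\big)\right\}\le2e^{-x}.$$
Use the Huber fit of the whole window as $\widehat\theta(I,x)$. Then (2) implies $\widehat K=K$ and (3) with probability at least $1-\delta$, now with $R(h,x)=x(h^{-2}+q_N/h)$. The constants depend on $C_{\rm dep}$ instead of $L$.

This rate is at most $2q_Nx/h^2$, so it improves both the signal condition and the error of the RWCP theorem.

For the lower bounds, take unit weights and a jump size $\kappa>0$, and put $\bar\kappa=\min(\kappa,1)$. With $f(y)=e^{-|y|}/2$, define
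$$f_\kappa=f\quad(\kappa\le1),\qquad f_\kappa=\tfrac13\sum_{l\in\mathbb Z}2^{-|l|}f(\cdot-l\kappa)\quad(\kappa>1).$$
The coefficient $\beta(k)$ is the largest total variation distance, over $t$, between the joint law of $(Y_i)_{i\le t}$ and $(Y_i)_{i\ge t+k}$ and the product of their laws. Let $\mathcal P(\alpha,\kappa)$ consist of the laws with locations in $\{0,\kappa\}$, with noise density $f_\kappa$ at every index, and with $\beta(k)\le\alpha(k)$ for all $k\ge1$. These laws satisfy Assumptions 3.1–3.3 with $a$ depending only on $c$.

**Theorem 3.8 (Matching lower bounds).** There is $c_*>0$, depending only on $L$, such that the following hold for every profile, every $\kappa>0$, and every $\delta\in(0,1/12]$.

1. *Counting.* Let $\Delta\le N/3$ be a positive integer with $\Delta\le c_*R_\alpha(\bar\kappa,\log\{eN/(\Delta\delta)\})$. Every estimator has $\mathbb P(\widehat K\ne K)>\delta$ under some law in $\mathcal P(\alpha,\kappa)$ that has $K\in\{0,2\}$ and all segment lengths at least $\Delta$.
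2. *Localization.* Let $K,n$ be positive integers with $n\le c_*R_\alpha(\bar\kappa,\log(eK/\delta))$. Fix any boundaries $\tau_1^\circ,\dots,\tau_K^\circ$ with segment lengths at least $3n$. Every estimator has $\mathbb P(\max_j|\widehat\tau_j-\tau_j|\ge n/2)>\delta$ under some law in $\mathcal P(\alpha,\kappa)$ that has $K$ changes and $\max_j|\tau_j-\tau_j^\circ|\le n$.

The segments in part 2 may be arbitrarily long, so the bound persists under (2). Thus (2) and (3) are minimax up to constants, and strong mixing and $\beta$-mixing have the same minimax rates.

## 4 Discussion and Conclusion

Dependence affects robust segmentation in two ways. Nonsummable mixing inflates the variance by $v(\kappa)$. Rare runs add a mass $xH(x)$ that no increase in jump size removes in the worst case. Together they determine the minimax counting threshold and localization error.

The guarantees concern MHCP, and we make no claim that RWCP attains them. The constants are large and unoptimized, and no experiments are reported. Outside Corollary 3.6, screening needs a valid profile and a lower bound on $a$. Decay slower than every polynomial is not covered. The least favorable noise has identical marginals but is not stationary, so narrower classes, such as Markov chains, may permit faster rates.

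## A Related Work

This appendix compares the results with earlier recovery guarantees and identifies the ideas borrowed in the proofs.

**Mixed-authorship localization.** Li et al. (2026) introduced the weighted localization metric. They also treat a uniform total-variation form of dependence, which multiplies their rate $\log(N/\delta)/\kappa^2$ by a dependence factor. The Huber-location model used here is that of Tian et al. (2026). Their lower bounds, like those of Li et al., concern independent scores.

**Optimal and robust change point methods.** For independent sub-Gaussian noise, Verzelen et al. (2023) identified the logarithms $\log(N/\Delta_j)$ for detection and $\log K$ for simultaneous localization. Our first table row has these orders. Cho and Kirch (2022) give upper bounds under heavy tails and dependence. Their preprint notes the absence of optimality benchmarks beyond independent sub-Gaussian noise, both for detection and for localization with growing $K$. Theorem 3.8 supplies such benchmarks for robust locations under mixing.

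Ben Hariz et al. (2007) show that long-range dependence need not alter the localization rate in probability for one change. This agrees with (3) at fixed $\kappa$ and $\delta$. Fearnhead and Rigaill (2019) and Li and Yu (2021) address outliers and contamination. Our screening rule is a variant of that of Pilliat et al. (2023).

**Dependence and block medians.** Lerasle and Oliveira (2011) analyze block medians by coupling all blocks to independent copies, and Lovas and Tukora (2026) give deviation bounds under strong mixing. Ziemann et al. (2024) confine the effect of mixing to a lower-order term in square-loss learning. The truncation in Lemma B.2 is of the kind used for Fuk–Nagaev inequalities (Rio, 2017). The deletion step in Lemma 3.4 adapts the Cantor construction of Merlevède et al. (2009) to block indicators and general profiles. Bryc and Dembo (1996) showed that geometric mixing does not guarantee a large deviation principle. Lemma B.3 iterates, across scales, the classical parity perturbation that makes $m$ variables $(m-1)$-wise independent.

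## B Theoretical Proofs

### B.1 Technical Preliminaries

Since $w_i\le1$, a window of length $n$ has mass greater than $n-1$. Also, two observations whose coordinates differ by $b$ have indices differing by at least $b$.

We use the standard covariance inequality (Merlevède et al., 2009, equation (1.2)). Under Assumption 3.3, if $X$ is a bounded function of $(Y_i)_{i\le t}$ and $X'$ is a bounded function of $(Y_i)_{i\ge t+k}$, then
$$|\operatorname{Cov}(X,X')|\le4\alpha(k)\|X\|_\infty\|X'\|_\infty.\tag{4}$$
For $x>0$, let $g(x)=\#\{k\ge0:\alpha(k)>e^{-x}\}$. Thus $\alpha(k)\le e^{-x}$ exactly when $k\ge g(x)$.

**Lemma B.1 (Profile inequalities).** For $h\in(0,1]$, $x>0$, and $k\ge1$,
$$v(h/2)\le Lv(h),\qquad g(x+1)\le L^2g(x),\qquad H(x+1)\le L^2H(x),$$
$$H(x)\le g(x)\le\min\{(1+x)H(x),L^{2\lceil x\rceil}\},$$
$$\sum_{s\ge0}\alpha(2^sk)\le2L\alpha(k),\qquad \sum_{s\ge1:\,2^s\le x}\frac{g(2^s)}{2^s}\le3H(x).$$

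*Proof.* The map $k\mapsto\lfloor k/L\rfloor$ is $L$-to-one, and $\alpha(\lfloor k/L\rfloor)\ge\min\{1,2\alpha(k)\}$. The summands of $v$, $g$, and $H$ are nondecreasing in $\alpha(k)$. Applying the map once for $v$ and twice for $g$ and $H$ proves the first line.

The second line follows from the definitions and $\alpha(L^s)\le2^{-s}$. The first sum in the third line is bounded using $\alpha(2^{s+L}k)\le\alpha(2^sk)/2$. In the last sum, an index $k$ with $u=\log\{1/\alpha(k)\}<x$ contributes at most $\min(1,2/u)\le3/(1+u)$, and other indices contribute nothing. ∎

In particular, for $x\ge1$, halving $h$ or adding one to $x$ changes $R(h,x)$ by at most a constant factor.

### B.2 Stochastic Control and Recovery

**Lemma B.2 (One block).** Let $h,p\in(0,1]$. Let $B$ be an index interval of mass $S$ whose locations are all at most $\vartheta-h$. There is a constant $C$ such that $S\ge Cp^{-C}v(h)/h^2$ implies $\mathbb P(\widehat\theta_B>\vartheta)\le p$. The symmetric statement holds for the lower tail.

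*Proof.* Put $V_i=\Psi_i(\vartheta)-\mathbb E\Psi_i(\vartheta)$. By monotonicity and Assumption 3.1, $\widehat\theta_B>\vartheta$ implies $\sum_BV_i\ge ahS$.

Let $\mathcal F_s=\sigma(Y_i:i\le s)$, trivial for $s\le0$. Applying (4) to $\Psi_i(\vartheta)$ and the sign of $\mathbb E(V_i\mid\mathcal F_{i-k})$ gives
$$\|\mathbb E(V_i\mid\mathcal F_{i-k})\|_1\le4c\sqrt{w_i}\,\alpha(k),$$
and this is trivially true for $k=0$.

For $\varepsilon\in(0,1]$, let $q=\min\{k:\alpha(k)<\varepsilon\}$ and $U_i=V_i-\mathbb E(V_i\mid\mathcal F_{i-q})$. Then $|U_i|\le2c\sqrt{w_i}$, and $\mathbb EU_iU_l=0$ for $l\ge i+q$. For $i\le l<i+q$, conditioning on $\mathcal F_i$ gives
$$|\mathbb EU_iU_l|\le16c^2\sqrt{w_iw_l}\,\alpha(l-i).$$
Hence $\mathbb E(\sum_BU_i)^2\le32c^2Sv(\varepsilon)$. Also $\mathbb E|\sum_B(V_i-U_i)|\le4c\varepsilon S/\sqrt{w_{\min}}$. The inequalities of Chebyshev and Markov yield
$$\mathbb P(\widehat\theta_B>\vartheta)\le\frac{128c^2v(\varepsilon)}{a^2h^2S}+\frac{8c\varepsilon}{ah\sqrt{w_{\min}}}.$$
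Choose $\varepsilon=ph\min\{1,a\sqrt{w_{\min}}/(16c)\}$, so the second term is at most $p/2$. Lemma B.1 gives $v(\varepsilon)\le L^{1+\log_2(h/\varepsilon)}v(h)$, so the first term is at most $p/2$ for large $C$. ∎

**Proof of Lemma 3.4.** Write $y=x+72$ and $m=192M$, where $y/2<M\le y$. Let $b=|I|/(2m)$ be the block length, and let $Z_l$ indicate that the $l$th block fit exceeds $\overline\theta+h$.

We have $m\le192\cdot73x$ and $H(y)\le L^{144}H(x)$. By Lemma B.2, a sufficiently large $C_*$ therefore ensures, for every $t$,
$$b\ge2,\qquad b\ge24L^{2t+10}H(y),\qquad \mathbb EZ_l\le e^{-1-t}/32.\tag{5}$$
Divide the indicators into 192 consecutive groups of size $M$. Call a group *bad* if its indicators sum to at least $M/4$. Put $\lambda=1+t/y$.

*One group.* Consider the dyadic subdivision of a group. In each part of size $2^s$, where $2\le2^s\le M$, delete the first $\lfloor g(\lambda2^s+5)/b\rfloor$ indicators of its right half, or the entire half if it has fewer. Since $\lambda2^s\le2^s+t$, Lemma B.1 and (5) bound the number deleted by
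$$\frac{M}{b}L^{2t+10}\sum_{2\le2^s\le M}\frac{g(2^s)}{2^s}\le\frac M8.$$
The retained blocks in the two halves of such a part are separated by at least $\lfloor g(\lambda2^s+5)/b\rfloor+1$ spacers. Their mixing coefficient is thus at most $e^{-\lambda2^s-5}$.

Let $F_s\ge1$ be the maximum of $\mathbb E\exp(\lambda\sum Z_l)$ over parts of size $2^s$, with the sum taken over retained indicators. By (5), $F_0\le e^{1/32}$. By (4),
$$F_s\le F_{s-1}^2+4e^{-5}\le e^{1/32}F_{s-1}^2.$$
Thus $F_{\log_2M}\le e^{M/16}$. A bad group has retained sum at least $M/8$, so its probability is at most
$$e^{M/16-\lambda M/8}\le e^{-\lambda M/16}\le e^{-(y+t)/32}.$$

*All groups.* If the median exceeds $\overline\theta+h$, at least half of the indicators equal one. At least a third of the groups are then bad, so there are 32 bad groups of the same parity.

Distinct groups of the same parity are separated by at least $Mb$. By (5) and Lemma B.1, $Mb\ge g(y+t)$. Applying Assumption 3.3 successively, 32 specified groups of the same parity are all bad with probability at most $e^{-y-t}+31e^{-y-t}$. There are at most $2^{97}$ such selections. Adding the symmetric lower tail gives the bound $2^{103}e^{-y-t}\le e^{-x-t}$. ∎

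**Proof of Theorem 3.5.** Write $R(h,x)=x\{P(h)+H(x)\}$ with $P(h)=v(h)/h^2$.

*No excess boundaries.* If $n_0$ does not exist, then $\widehat K=0$. Otherwise, let $\mathcal E$ be the event that every $\widehat\theta_{n,k}$ lies within $h_n$ of the interval spanned by the locations in its cell. Lemma 3.4 with $t=0$ gives
$$\mathbb P(\mathcal E^c)\le\sum_n\frac Wne^{-x_n}\le\frac\delta8\sum_n\left(\frac{n_0}n+\frac nW\right)\le\frac\delta2.$$
On $\mathcal E$, the locations in the three central cells of any alarm span more than $8h_n$. These cells therefore contain both observations $\tau_l$ and $\tau_l+1$ for some $l$, and we say that the alarm *covers* change $l$. Alarms with disjoint footprints cannot cover the same change. Hence $\widehat K\le K$.

*A detecting scale.* Assume (2), and put $\xi_j=\log\{eW/(\Delta_j\delta)\}\ge1$. Let $n_j$ be the scale in $(\Delta_j/16,\Delta_j/8]$. Then $z_{n_j}\le\xi_j+4$. For large $C_{\rm snr}$, Lemma B.1 shows that $n_0$ exists and $n_0\le n_j$.

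Let $h$ be the power of two in $(\bar\kappa_j/32,\bar\kappa_j/16]$. Since $x_{n_j}\le2z_{n_j}\le10\xi_j$, condition (2) gives $C_*x_{n_j}P(h)\le n_j/2$. Since $x_{n_j}\le z_{n_0}$, we also have
$$C_*x_{n_j}H(x_{n_j})\le C_*R(1,z_{n_0})\le n_0/2\le n_j/2.$$
Therefore $h_{n_j}\le h\le\kappa_j/16$.

*Exact count.* Choose $k$ with $T_j\in I_{n_j,k}$. The two neighboring cells lie in segments $j$ and $j+1$. On $\mathcal E$ their fits differ by at least $14h_{n_j}$, so $(n_j,k)$ is an alarm. Its footprint lies in $(T_j-3n_j,T_j+3n_j)$.

This footprint meets an accepted footprint of scale at most $n_j$, possibly itself. That accepted footprint lies in $(T_j-8n_j,T_j+8n_j)$, so it meets only segments $j$ and $j+1$. Its alarm covers change $j$ and no other. This holds for each $j$, so $\widehat K=K$ and the accepted alarms correspond to the changes in order.

*Reference values.* Let $(n,k)$ be the accepted alarm for change $j$. Its central cells span more than $8h_n$, so $h_n<\kappa_j/8$. Its first and last cells lie in segments $j$ and $j+1$. Hence $\widehat\theta_-$ and $\widehat\theta_+$ are within $\kappa_j/8$ of $\theta_j$ and $\theta_{j+1}$. Their midpoint lies between these locations, at distance at least $3\kappa_j/8$ from each.

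*Localization.* Now apply Lemma 3.4 with any valid profile $\alpha'$, possibly $\alpha$, and denote its constant by $C_*'$. Put $x=\log(eK/\delta)$, which equals $\widehat x$ on $\mathcal E$. Put $h=\bar\kappa_j/4$ and
$$\rho_j=(C_*')^{1+t_0}R_{\alpha'}(h,x),$$
where the integer $t_0$ is chosen below.

Let $\mathcal E_j$ be the following event: at every scale $n\ge\rho_j$, each cell $I\subset[T_j-4n,T_j+4n]$ has $\widehat\theta(I,x)$ within $h$ of the interval spanned by its locations. There are at most eight such cells per scale. At most $1+\log_2C_*'$ scales lie between the thresholds of Lemma 3.4 for consecutive values of $t$. For a sufficiently large constant $t_0$,
$$\mathbb P(\mathcal E_j^c)\le8(1+\log_2C_*')\sum_{t\ge t_0}e^{-x-t}\le\frac\delta{2K}.$$

Work on $\mathcal E\cap\mathcal E_j$. The initial bracket contains $T_j$. Suppose the current bracket contains $T_j$ and $n\ge\rho_j$. A tested cell lying in segment $j$ is then not late, and one lying in segment $j+1$ is late. Consequently $T_j$ is below the right endpoint of a late cell and above the left endpoint of a cell that is not late. Each of the three updates therefore keeps $T_j$ in the bracket.

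Since $\rho_j\ge2m(x)$, some bracket with $n<\rho_j$ contains $T_j$. The brackets are nested and all contain $W(\widehat\tau_j)$, so $d_w(\widehat\tau_j,\tau_j)\le4\rho_j$. Lemma B.1 and a union bound over $\mathcal E,\mathcal E_1,\dots,\mathcal E_K$ complete the proof. ∎

**Proof of Corollary 3.6.** The spacing condition gives $n\ge C_*R(h_n,z_n)$, so $\mathbb P(\mathcal E^c)\le\delta/8$. Moreover, $n\le\Delta_j/8$ and $h_n\le\kappa_j/16$ for every $j$. The preceding proof applies with $n_j=n$. ∎

**Proof of Corollary 3.7.** A window of length $n\ge2$ has mass $S\ge n/2$ and at most $S/w_{\min}$ observations. If its fit leaves $[\underline\theta-h,\overline\theta+h]$, the centered score sum at one of the two endpoints has absolute value at least $ahS$. Apply the Bernstein condition at $x+t+2\le3\cdot2^tx$. This proves Lemma 3.4 with $P(h)=h^{-2}+q_N/h$ and $H=0$. Beyond that lemma, the proof of Theorem 3.5 uses only $P(h)\ge h^{-2}$ and the monotonicity and constant-factor growth of $P$ and $H$. These properties hold here. ∎

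### B.3 Lower Bounds

Constants in this subsection depend only on $L$. Call the law of a finite sequence *admissible* if $\beta(k)\le\alpha(k)$ for all $k\ge1$. We use three elementary facts.

- **(F1)** Concatenating independent sequences takes the maximum of their coefficients, because at most one sequence meets both sides of a gap.
- **(F2)** Restricting to an initial segment, or applying independent random transformations to the coordinates, does not increase $\beta(k)$.
- **(F3)** Changing the joint law of past and future by $\varepsilon$ in total variation changes its distance from the product of its marginals by at most $3\varepsilon$.

We first check that $\mathcal P(\alpha,\kappa)$ lies in our model. Admissibility implies Assumption 3.3. The noise $\epsilon_i$ is symmetric and $f_\kappa\ge f/3$. Hence
$$\mathbb E\Psi_i(\theta_j\mp u)=\pm\int_0^u\mathbb P(|\epsilon_i+s|<c)\,ds,$$
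which gives Assumption 3.1 with $a$ depending only on $c$.

#### B.3.1 Long runs under a mixing constraint

**Lemma B.3 (Long runs).** There is $c_1>0$ with the following property. If $x\ge1$ and $1\le n\le c_1xH(x)$, some admissible sequence $Z\in\{0,1\}^n$ satisfies $\mathbb P(Z_i=1)\le1/e$ for every $i$ and $\mathbb P(Z=\mathbf1)\ge e^{-x}$.

*Proof.* We construct laws $\Pi_r$ on $\{0,1\}^{n_r}$, where $n_r$ is a power of two. They will have marginal means at most $1/e$ and satisfy $\Pi_r(\mathbf1)\ge e^{-\phi_r}$. Write $D$ for the point mass at an all-ones vector.

*Construction.* Let $\phi_0$ be a large universal constant, $n_0=1$, and $\Pi_0=\mathrm{Bernoulli}(e^{-\phi_0})$. Put $A_r=n_r/\phi_r$. Let $\ell_r$ be the largest power of two not exceeding $\max\{1,g(\phi_r/4)/2\}$, and set $\ell_{-1}=1$. Then $g(\phi_r/4)\le4\ell_r$, and $2\ell_r\le g(\phi_r/4)$ whenever $\ell_r\ge2$. Step $r$ has one of three types.

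- **Restart**, if $\ell_r>n_r$. Set $n_{r+1}=\ell_r$ and $\phi_{r+1}=3\phi_r/2$. Let $\Pi_{r+1}$ give mass $e^{-\phi_{r+1}}$ to $\mathbf1$ and the rest to $\mathbf0$.
- **Perturbation**, if $n_r\phi_r^{-1/3}\le\ell_r\le n_r$ and $\ell_r>\ell_{r-1}$. Set $n_{r+1}=2n_r$, $\phi_{r+1}=2\phi_r-\ell_r/(4A_r)$, and
$$\Pi_{r+1}=\Pi_r\otimes\Pi_r+\nu,\qquad \nu=2^me^{-\phi_{r+1}}(D-\Pi_s)^{\otimes m}.$$
Here $m=2n_r/\ell_r$, and $s\le r$ is the index with $n_s=\ell_r$. We call the $m$ consecutive sets of $\ell_r$ coordinates *chunks*.
- **Product**, otherwise. Set $n_{r+1}=2n_r$, $\phi_{r+1}=2\phi_r$, and $\Pi_{r+1}=\Pi_r\otimes\Pi_r$.

In every case $3\phi_r/2\le\phi_{r+1}\le2\phi_r$, so $\ell_r$ is nondecreasing. In a perturbation step, the length produced by the latest restart (or the initial length) is at most $\ell_r$, and lengths have doubled since then. Thus $s$ exists, and none of the steps $s,\dots,r$ is a restart.

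A product step leaves $A_r$ unchanged. Direct calculation shows that either of the other steps gives
$$A_{r+1}\ge A_r+\frac{\ell_r}{8\phi_r}.\tag{6}$$

*Positivity.* We prove by induction that each $\Pi_r$ is a probability law with the stated properties, and that every step other than a restart satisfies
$$\Pi_{r+1}\ge\tfrac12\Pi_r\otimes\Pi_r.\tag{7}$$
Only a perturbation step $r$ needs an argument.

For $s\le i\le r+1$, put $\Phi_i=\sum_{s\le l<i}\phi_l$ and $m_i=2^{i-s}$. The chunk lengths of the perturbation steps among $s,\dots,r$ are distinct powers of two, each at most $n_s$. Since $A_l$ is nondecreasing,
$$\phi_i-\Phi_i=\phi_s-\sum_{s\le l<i}(2\phi_l-\phi_{l+1})\ge\phi_s-\frac{2n_s}{4A_s}=\frac{\phi_s}2.\tag{8}$$

For a binary word $\omega$, let $\mu_\omega$ be the product measure with a factor $D$ on $n_s$ coordinates for each letter 1 and a factor $\Pi_s$ for each letter 0. We claim that, for $s\le i\le r$,
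$$\Pi_i\ge2^{1-m_i}e^{-\Phi_i}\mu_\omega\qquad(\omega\in\{0,1\}^{m_i},\ \omega\ne\mathbf1).\tag{9}$$
This is an equality at $i=s$. Suppose it holds at $i$. By (8) and $\Pi_i(\mathbf1)\ge e^{-\phi_i}$, every word of length $m_i$, including $\mathbf1$, satisfies $\Pi_i\ge2^{1-m_i}e^{-\phi_i}\mu_\omega$. A word $\omega\ne\mathbf1$ of length $m_{i+1}$ has a half different from $\mathbf1$. Using (9) on that half and the weaker bound on the other gives
$$\Pi_i\otimes\Pi_i\ge2^{2-m_{i+1}}e^{-\Phi_{i+1}}\mu_\omega.\tag{10}$$
For $i<r$, combining (10) with (7) proves (9) at $i+1$.

Now expand $(D-\Pi_s)^{\otimes m}$ as a signed sum of the measures $\mu_\omega$, in which $\mu_{\mathbf1}$ has a positive sign. By (10) at $i=r$ and (8),
$$\nu\ge-2^me^{-\phi_{r+1}}\sum_{\omega\ne\mathbf1}\mu_\omega\ge-8^me^{-\phi_s/2}\,\Pi_r\otimes\Pi_r.$$
We have $m\le2\phi_r^{1/3}$ and $\phi_s=\ell_r/A_s\ge\ell_r/A_r\ge\phi_r^{2/3}$. For large $\phi_0$, this proves (7).

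Summing out any one chunk annihilates $\nu$. Since $m\ge2$, the perturbation preserves total mass and all one-coordinate marginals. Finally,
$$\Pi_{r+1}(\mathbf1)\ge2^me^{-\phi_{r+1}}\{1-\Pi_s(\mathbf1)\}^m\ge e^{-\phi_{r+1}},$$
which completes the induction.

*Admissibility.* Let $\beta_r(k)$ be the coefficient of $\Pi_r$. A product step does not increase it, by (F1).

Consider a perturbation step. If $k\ge2\ell_r$, the $k-1$ omitted coordinates contain a whole chunk, so $\nu$ has no effect on the joint law of past and future. If $k<2\ell_r$, then $\alpha(k)>e^{-\phi_r/4}$. The total variation norm of $\nu$ is at most $4^me^{-\phi_{r+1}}\le e^{-\phi_r}$. In both cases (F1) and (F3) give
$$\beta_{r+1}(k)\le\beta_r(k)+3e^{-3\phi_r/4}\alpha(k).$$
The same inequality holds at a restart. There the new law is within $e^{-\phi_r}$ of a point mass, and its coefficient vanishes for $k\ge\ell_r$. For large $\phi_0$ we have $\sum_r3e^{-3\phi_r/4}\le1$, so every $\Pi_r$ is admissible.

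*Length.* Fix $J\ge1$. In a product step, either $\ell_r=\ell_{r-1}$ or $\ell_r/\phi_r<A_r\phi_r^{-1/3}$. Together with (6) and $\sum_r\phi_r^{-1/3}\le1$, this gives
$$\sum_{r<J}\frac{\ell_r-\ell_{r-1}}{\phi_r}\le9A_J.$$
Since $\sum_{r\ge i}\phi_r^{-1}\le3/\phi_i$ and $1/\phi_0\le A_J$, it follows that $\sum_{r<J}\ell_r/\phi_r\le30A_J$.

For each $k$ counted in $H(\phi_{J-1}/4)$, take the first $r$ with $\alpha(k)>e^{-\phi_r/4}$. Its summand is at most 1 if $r=0$ and at most $8/\phi_r$ otherwise. Hence
$$H(\phi_{J-1}/4)\le\phi_0\sum_{r<J}\frac{g(\phi_r/4)}{\phi_r}\le120\phi_0A_J.$$
For $x\ge2\phi_0$, choose the largest $J$ with $\phi_J\le x$. Then $J\ge1$, $\phi_J>x/2$, and $\phi_{J-1}>x/4$. The law $\Pi_J$ has all the required properties, with length
$$n_J\ge\frac{xH(x/16)}{240\phi_0}.$$

A second valid law is the constant sequence of length $g(x-2)\ge L^{-4}g(x)$ that equals $\mathbf1$ with probability $e^{-x}$. It is admissible by (F3), because $3e^{-x}<\alpha(k)$ for $k<g(x-2)$. Since
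$$xH(x)\le xH(x/16)+16g(x),$$
one of the two laws has length at least $c_1xH(x)$ for small $c_1$. Restrict it to $n$ coordinates.

For $x<2\phi_0$, Lemma B.1 bounds $xH(x)$ by a constant, so the claim is vacuous for small $c_1$. ∎

#### B.3.2 Indistinguishable passages and the testing reduction

Put $f^0=f_\kappa$ and $f^1=f_\kappa(\cdot-\kappa)$. The definition of $f_\kappa$ gives $e^{-\bar\kappa}\le f^1/f^0\le e^{\bar\kappa}$.

**Lemma B.4 (Indistinguishable passages).** There is $c_2>0$ with the following property. If $x\ge1$ and $1\le n\le c_2R(\bar\kappa,x)$, there are admissible laws $Q^0,Q^1$ on $\mathbb R^n$, with all marginal densities equal to $f^0$ and $f^1$ respectively, such that $Q^1\ll Q^0$ and
$$\int\left(\frac{dQ^1}{dQ^0}\right)^2dQ^0\le e^x.\tag{11}$$

*Proof.* Since $R$ is at most twice the larger of its two terms, we may treat them separately.

*The run term.* Suppose $n\le c_1xH(x)$. Take $Z$ from Lemma B.3 and put $\zeta_i=\mathbb P(Z_i=1)$. Given $Z$, draw the coordinates independently, from $f^1$ if $Z_i=1$ and from $(f^0-\zeta_if^1)/(1-\zeta_i)$ otherwise. The latter is a density because $\zeta_i\le1/e$. The resulting law $Q^0$ has marginals $f^0$ and is admissible by (F2). With $Q^1=(f^1)^{\otimes n}$ we have $Q^0\ge e^{-x}Q^1$, which implies (11).

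*The variance term.* Put $h=12L\bar\kappa$. If $h>1/3$, then $v(\bar\kappa)$ is bounded by a constant. Independent coordinates then suffice, because their second moment is at most $(1+4\bar\kappa^2)^n$.

Suppose $h\le1/3$. Let $l$ range over the integers $l\ge0$ with $\alpha(2^l-1)\ge h$, and define
$$V=\sum_l2^l\alpha(2^l-1),\qquad \eta_l=\frac{h2^l}{2V},\qquad p_0=1,\qquad p_l=\frac{\alpha(2^l-1)}{6L}\quad(l\ge1).$$
Then $V\ge v(h)$ and $\eta_l\le1/2$. Lemma B.1 gives
$$\sum_{l:\,2^l-1\ge k}p_l\le\alpha(k)/3\qquad(k\ge1).\tag{12}$$

Give each dyadic index interval of length $2^l$ that meets $\{1,\dots,n\}$ an independent mark in $\{-1,0,1\}$, nonzero with probability $p_l$. Given that it is nonzero, the mark has mean $-\eta_l$ under hypothesis 0 and $\eta_l$ under hypothesis 1. Let $\sigma_i$ be the mark of the longest interval that contains $i$ and has a nonzero mark.

At each level, at most one interval meets both sides of a gap of lag $k$, and this requires $2^l-1\ge k$. Setting these marks to zero makes past and future independent. By (12) and (F3), $\sigma$ is admissible under both hypotheses.

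The mean of $\sigma_i$ is $-\rho$ under hypothesis 0 and $\rho$ under hypothesis 1, where
$$\rho=\sum_lp_l\eta_l\prod_{l'>l}(1-p_{l'})\ge\frac23\cdot\frac h{12L}=\frac{2\bar\kappa}3.$$
Since $|f^1-f^0|\le\tanh(\bar\kappa/2)(f^0+f^1)$, the functions
$$G_\pm=\frac{f^0+f^1}2\pm\frac{f^1-f^0}{2\rho}$$
are densities. Draw coordinate $i$ from $G_{\sigma_i}$, independently given $\sigma$. The two hypotheses then give admissible laws $Q^0,Q^1$ with the required marginals.

The likelihood ratio of one mark at level $l$ has second moment
$$1+\frac{4p_l\eta_l^2}{1-\eta_l^2}\le\exp(6p_l\eta_l^2).$$
Both laws arise from the marks by the same random transformation, which cannot increase this second moment. The logarithm of the left side of (11) is therefore at most
$$6\sum_l\left(\frac n{2^l}+1\right)p_l\eta_l^2\le\frac{3nh^2}{2V}+\frac{3h}2.$$
This is at most $x$ when $n\le xv(h)/(3h^2)$. By Lemma B.1, the last quantity is at least a constant multiple of $xv(\bar\kappa)/\bar\kappa^2$. ∎

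**Proof of Theorem 3.8.** Consider a baseline location sequence with $B$ disjoint index intervals of length $n$, all at location zero. Put $x=\log\{B/(4\delta)\}\ge1$, and suppose Lemma B.4 applies.

Under $P_0$, give these intervals independent copies of $Q^0$, and give the remaining indices independent noise with density $f_\kappa$. Obtain $P_l$ by using $Q^1$ on interval $l$, which raises its location to $\kappa$. By (F1), all these laws belong to $\mathcal P(\alpha,\kappa)$.

Under $P_0$, the ratios $dP_l/dP_0$ are independent with mean one. Thus $\bar P=B^{-1}\sum_{l=1}^BP_l$ satisfies
$$\mathbb E_0(d\bar P/dP_0)^2\le1+e^x/B=1+1/(4\delta).$$
Suppose an event $F$ had $P_0(F)\le\delta$ and $P_l(F)\ge1-\delta$ for every $l\ge1$. Cauchy–Schwarz would give $(1-\delta)^2\le\delta+1/4$, which is false for $\delta\le1/12$. So no such event exists, even with independent auxiliary randomization.

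*Counting.* Take the baseline identically zero, $n=\Delta$, and $B=\lfloor N/\Delta\rfloor-2\ge N/(4\Delta)$. Use consecutive intervals starting at index $\Delta+1$. Each $P_l$ with $l\ge1$ has two changes and segment lengths at least $\Delta$. Since $\log\{eN/(\Delta\delta)\}\le x+4$, Lemma B.4 applies when $c_*$ is small. An estimator with error probability at most $\delta$ under all these laws would supply the impossible event $F=\{\widehat K\ne0\}$.

*Localization.* Let the baseline alternate between $0$ and $\kappa$ at the boundaries $\tau_j^\circ$, and take $B=K$. Interval $l$ consists of the $n$ indices adjacent to boundary $l$ on its zero side. These intervals are disjoint, and $P_l$ moves boundary $l$ by exactly $n$. Since $\log(eK/\delta)\le x+4$, Lemma B.4 again applies. An estimator whose maximal error is below $n/2$ with probability at least $1-\delta$ under all these laws would supply the impossible event $F=\{\max_j|\widehat\tau_j-\tau_j^\circ|\ge n/2\}$. ∎
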